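# Causal Discovery in Continuous Time in the Presence of Hidden Variables and Unknown Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

When each variable is measured once, selection bias can imitate both a direct cause and a hidden common cause. This paper shows that much more can be learned when the selected entities are observed in continuous time. We consider finite-valued continuous-time Bayesian networks with positive rates, under a regularity condition that almost all rates satisfy. Selection may be an unknown function of the entire history of the measured and hidden variables, provided that it does not react to episodes of vanishing duration. Within this class, selected data identify every hidden ancestor of the measured variables and every arc among the measured variables and their ancestors. We characterize exactly what remains undetermined. If selection acts only cumulatively, the rates of these variables are identified as well. Under boundedness and separation conditions, $O(\log n)$ histories suffice to find the arcs and hidden common parents among $n$ measured variables, however small the probability of selection.

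## Introduction

Most databases describe entities that have passed through a filter. Patients must survive, seek care and remain in follow-up before their records can be analyzed. The filter may respond to quantities that nobody measured, and we seldom know its form. We would nonetheless like to learn about the process that generated the whole population.

Cooper [4] represented the filter by a selection variable $s$ and identified three obstacles. Selection can prevent us from quantifying a causal effect. The structure $x\to s\leftarrow h\to y$, with $h$ hidden, can imitate $x\to y$. Finally, he conjectured that no additional observational variables can distinguish a hidden common cause, $x\leftarrow h\to y$, from separate hidden causes with selection, $x\leftarrow h_1\to s\leftarrow h_2\to y$. This suggested that a hidden common cause might be established only by observing it. He also asked what would follow if selection acted continually, perhaps on the universe as a whole, so that no unselected population was ever available.

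We take up that last question, and find that making time explicit removes much of the other three difficulties. Our assumptions are those in the abstract, and are made precise in the next two sections. The results are as follows.

1. The selected data determine the whole causal structure on the measured variables and their ancestors. This includes the number of hidden ancestors, their numbers of values, and the arcs into and among them (Theorem 1).
2. A hidden common parent can be established even against rival networks that are not regular and that select on hidden histories in a completely arbitrary way (Theorem 2). Thus the continuous-time counterpart of Cooper's conjecture is false.
3. Rate ratios are identified for every measured variable or ancestor that is not on a two-cycle. Under cumulative selection, so are all the rates of the measured variables and their ancestors (Theorem 3).
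4. In networks without two-cycles whose variables (at least two) are all measured or ancestral to measured ones, perpetual selection is almost always distinguishable from an unselected regular network (Theorem 4).
5. With bounded degrees, rates and influence on selection, and with effects bounded away from zero, logarithmically many histories reveal the arcs and hidden common parents among the measured variables (Theorem 6).

Theorem 5 shows that four of our main assumptions cannot simply be dropped. In particular, we make no claim against Cooper's conjecture for variables that are measured once.

## Continuous-Time Causal Networks

We use the continuous-time Bayesian networks of [12, 15]. A *network* $N$ has a finite set $V$ of variables and a directed graph on $V$. Cycles are allowed, but no variable is its own parent. Each variable $v$ has a finite set $X_v$ of at least two values, and $X_U=\prod_{v\in U}X_v$.

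Variable $v$ moves from $a$ to $b\ne a$ at a rate $q_v(a,b\mid z)>0$, which depends on the joint state $z$ only through the parents of $v$. We write $z\sim z'$ if two states differ in exactly one variable. The rate of that transition is $q(z,z')$, and $\lambda(z)=\sum_{z'\sim z}q(z,z')$. The initial state has a positive distribution $\mu$, and $Z(t)$ is the state at time $t$. The set of measured variables is $O\subseteq V$. We let $A$ consist of $O$ and all its ancestors.

A *history* $\omega$ assigns to each variable a right-continuous step function on $[0,T]$, with finitely many jumps, all in $(0,T)$. The total number of jumps is $|\omega|$. We write $d\omega$ for the product, over variables, of counting measure on value sequences and Lebesgue measure on jump times. "Almost every" refers to this measure. Histories with simultaneous jumps form a null set, and $\int C^{|\omega|}d\omega<\infty$ for every $C>0$. The density of a history is

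$$p(\omega)=\mu(\omega(0))\prod_{\text{jumps } z\to z'}q(z,z')\ \exp\Big(-\int_0^T\lambda(\omega(t))\,dt\Big).\tag{1}$$

Because $A$ contains its own parents, it forms a network by itself. We mark its density and other quantities with the subscript $A$.

A *round trip* of $v$ is a jump to another value followed by a jump back. The vector of *round-trip weights* of $v$ at $z$ is

$$\rho_v(z)=\big(q_v(z_v,b\mid z)\,q_v(b,z_v\mid z)\big)_{b\neq z_v}.$$

We call $N$ *regular* if, for each $v\in A$ and each fixed value of $v$, different configurations of its parents give different vectors $\rho_v$. For a given graph and value sets, regularity fails only on a finite union of proper algebraic sets of rates. It therefore holds for almost all rates, and it plays the role that faithfulness plays in static discovery.

## Selection of Histories

An entity with history $\omega$ is selected with probability $w(\omega)$, where $w$ is measurable and $\int pw>0$. We call $(N,w)$ a *model*. The selected density is $g=pw/\int pw$, and its marginal on $U$ is $g_U(\alpha)=\int g(\alpha,\beta)\,d\beta$. Probabilities and expectations refer to $g$ unless we say otherwise. In the large-sample limit, the data give us $g_O$.

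Let $\bar w(\alpha)$ be the probability of selection in the population, given that $A$ has history $\alpha$. Then $g_A\propto p_A\bar w$.

We say that $w$ is *blind to* $U$ if the following holds for every $k$ and almost every $(\omega,t_1,\dots,t_k)$:

> If $\omega_n$ differs from $\omega$ only in the variables of $U$, and only within the intervals $[t_j,t_j+\delta_n]$, where $\delta_n\to0$, then $w(\omega_n)\to w(\omega)$.

A model is *admissible* if $N$ is regular and $w$ is blind to $A$.

Blindness places no parametric or graphical restriction on selection. The following rules, and their products, are blind to all variables:

- survival under any bounded hazard, $w=\exp(-\int_0^T\kappa(t,\omega(t))\,dt)$;
- any function of the states at finitely many fixed times, which includes selection at birth and survival beyond $T$;
- a threshold, strictly between $0$ and $T$, on the time that a variable spends at some value.

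Selection may also pass through any number of further hidden variables. An excluded rule is one that admits everybody who ever had a symptom, however briefly.

For variables measured once, independence constraints under hidden variables and selection determine an equivalence class of ancestral graphs [16, 17]. Carey et al. [2] characterize what interventions can add. Recovery of population quantities is studied in [1], and its generic form in [7]. Dai et al. [5] model selection that is repeated over generations. Qiu et al. [13] use local features of a density that survive hard selection to orient additive noise models.

In continuous time and without selection, Mogensen and Hansen [11] characterize the equivalence classes determined by local independence when some processes are hidden. Jin and Huang [8] recover hidden Hawkes processes under conditions on paths and kernels. Short-time limits are used to infer hidden paths of Markov chains in [10].

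The closest source for our method is Conforti and Léonard [3]. They show that products of rates around closed walks are unchanged when a fully observed Markov chain is reweighted by its endpoints, and that these products govern short-time probabilities. We take this invariant from them. We also use the classical idea that a Cox process determines the law of its random intensity [9]. Here these ideas are applied to general selection rules, and used recursively to reconstruct the hidden variables on which selection acts.

### Example

Suppose that $x$ and $y$ are two symptoms that come and go. If they are measured once, a finite hidden common cause is easy to imitate. We give $x$ a private copy $h_1$ of the cause, give $y$ an independent uniform copy $h_2$, and select the patients whose copies agree.

This construction fails for histories, since two distinct processes never jump at the same instant. Selection can make them jump close together, but it cannot give positive probability to an event of probability zero.

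We cannot see the hidden jumps, but brief episodes of $x$ occur at a frequency governed by $\rho_x$, and blind selection does not react to those episodes. We will show that they reveal the joint law of the processes $\rho_x(Z(t))$ and $\rho_y(Z(t))$. Table 1 shows how this separates the structures considered in [4].

*Table 1.* A plus sign means that the event has positive probability in an admissible model with the given structure.

| No. | Structure | $D_1$ | $D_2$ | $D_3$ | $D_4$ |
|---|---|---|---|---|---|
| 1 | $x\to s\leftarrow y$ | | | | |
| 2 | $x\to y$ | + | | | |
| 3 | $x\to s\leftarrow h\to y$ | | + | | |
| 4 | $x\leftarrow h_1\to s\leftarrow h_2\to y$ | | + | + | |
| 5 | $x\leftarrow h\to y$ | | + | + | + |

Key: $D_1$: $\rho_y$ changes when $x$ jumps. The other events occur at an instant when neither $x$ nor $y$ jumps. $D_2$: $\rho_y$ changes. $D_3$: $\rho_x$ changes. $D_4$: both change together.

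## Brief Episodes as Measurements of Hidden Variables

A *$U$-loop* $c$ is a closed walk $y^0\sim y^1\sim\dots\sim y^\ell=y^0$ in $X_U$, with *base* $y^0$. We allow $\ell=0$. If $z_U=y^0$, the *weight* $Q_c(z)$ is the product of the rates along $c$, with the other variables held at their values in $z$. Otherwise $Q_c(z)=0$. Loops of length zero thus give the indicators of the states of $U$.

Fix $U$-loops $c_1,\dots,c_k$. Consider a history $\alpha$ of $U$ and times $t=(t_1,\dots,t_k)$ such that $\alpha(t_j)$ is the base of $c_j$ for each $j$. Given offsets $0<e_{j1}<e_{j2}<\cdots$, let $\alpha^{t,e}$ be $\alpha$ with the steps of $c_j$ inserted at the times $t_j+e_{ji}$. For almost every such $(\alpha,t)$, this is defined once $e$ is small enough.

**Lemma 1.** (a) Given a null set of histories of $U$, there is a sequence $e^n\to0$ such that, for almost every such $(\alpha,t)$, the history $\alpha^{t,e^n}$ avoids the null set for all large $n$.

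(b) If $w$ is blind to $U$, then for almost every such $(\alpha,t)$,

$$\lim_{e\to0}g_U(\alpha^{t,e})=\int g(\alpha,\beta)\prod_{j=1}^kQ_{c_j}\big(\alpha(t_j),\beta(t_j)\big)\,d\beta.\tag{2}$$

**Proof** (a) There are countably many choices for the value sequences and the order of the jumps. For each choice, the jump times of $\alpha^{t,e}$ are a surjective linear function of $t$, $e$ and the jump times of $\alpha$. The preimage of a null set is therefore null. By Fubini's theorem, its section at $e$ is null for almost every $e$. We choose the $e^n$ among these.

(b) For almost every $(\alpha,t)$ and then almost every $\beta$, the blindness condition holds at $((\alpha,\beta),t)$, and the $t_j$ are distinct and are not jump times. For small $e$, no existing jump falls inside an inserted loop. The insertion then multiplies the product of rates in (1) by exactly $\prod_jQ_{c_j}$. The exponential factor and $w$ converge to their values at $(\alpha,\beta)$. The integrands are bounded by a constant times $C^{|\beta|}$, so dominated convergence gives (2). $\square$

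**Lemma 2.** Suppose that two models share the variables $U$, that both selection rules are blind to $U$, and that $g_U=g'_U$ almost everywhere. For any finite family of $U$-loops, the process $t\mapsto (Q_c(Z(t)))_c$ has the same law in both models. Neither regularity nor positivity of the rates is needed.

**Proof** Apply Lemma 1(a) to the set where $g_U\ne g'_U$. The right side of (2) is then the same in both models for almost every $(\alpha,t)$. This is also true when some $\alpha(t_j)$ is not the base of $c_j$, since both sides are then zero. Integrating over $\alpha$ gives

$$E\prod_jQ_{c_j}(Z(t_j))=E'\prod_jQ'_{c_j}(Z'(t_j))$$

for almost every $t$. Both sides are continuous in $t$, because a jump at any fixed time has probability zero. So the identity holds for all $t$.

A product of loop weights at a single time is zero if the bases differ. Otherwise it is the weight of the concatenated loop. Hence all mixed moments of the two processes agree. The processes take finitely many values, so their finite-dimensional distributions agree. These determine the law of a right-continuous step function. $\square$

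Selection may discard most histories altogether. The next lemma shows that it cannot eliminate a transition.

**Lemma 3.** If the rates are positive and $w$ is blind to $A$, then every transition between adjacent states of $X_A$ occurs with positive probability.

**Proof** Suppose that $g_A$ vanishes almost everywhere on the histories containing some transition. For each state of $X_A$, choose a loop $c$ based there that uses this transition. Lemma 1 gives $g_A(\alpha)Q_c(\alpha(t))=0$ for almost every $(\alpha,t)$. Since $Q_c$ is positive at its base, $g_A=0$ almost everywhere, which is impossible. $\square$

We also need a special case of the unique factorization of graphs [14].

**Lemma 4.** A bijection from $X_U$ to $X'_{U'}$ that preserves $\sim$ in both directions consists of a renaming of the variables and of the values of each variable.

**Proof** Call the variable that changes along an edge its direction. The edges of a triangle have the same direction, as do opposite edges of a chordless four-cycle. Any two edges with the same direction are linked by a chain of these two relations. The bijection therefore matches directions. The sets $\{z:z_v=a\}$ are the components that remain after deleting the edges of direction $v$, so it matches these sets too. $\square$

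## Discovery of Causal Structure from Selected Histories

We can now give our main result. It describes all the admissible explanations of a given selected distribution.

**Theorem 1.** Let $(N,w)$ and $(N',w')$ be admissible models with the same measured variables. They give the same distribution to the measured histories if and only if the hidden variables of $N'$, and their values, can be renamed so that:

1. $A'=A$, with the same value sets and the same arcs;
2. for some positive function $f$ on $X_A$, we have $q'(z,z')=q(z,z')f(z')/f(z)$ for all $z\sim z'$ in $X_A$;
3. $p'_A\bar w'$ is proportional to $p_A\bar w$ almost everywhere.

Moreover, if two networks satisfy 1 and 2, then for every $w$ blind to $A$ there is a $w'$ blind to $A$ that satisfies 3.

**Proof** Condition 3 says that $g_A=g'_A$, which implies $g_O=g'_O$.

Conversely, suppose that $g_O=g'_O$. Let $U_0=O$, and let $U_{i+1}$ consist of $U_i$ and its parents. Define $U'_i$ likewise. We show by induction that, after renaming, $U_i=U'_i$ and $g_{U_i}=g'_{U_i}$.

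Assume this for $i$. Let $\Phi(z)$ be the vector of weights of all $U_i$-loops of length zero or two. It depends only on the state of $U_{i+1}$. It determines the state of $U_i$ and each $\rho_v$ with $v\in U_i$. By regularity it also determines the state of the parents of each such $v$. Thus $\Phi$ is injective on $X_{U_{i+1}}$, and likewise $\Phi'$ on $X'_{U'_{i+1}}$.

By Lemma 2, $\Phi(Z(t))$ and $\Phi'(Z'(t))$ have the same law as processes. By Lemma 3, the first process visits every value of $\Phi$ with positive probability. It jumps from $\Phi(y)$ to $\Phi(y')$ with positive probability exactly when $y\sim y'$, since variables never jump simultaneously. The same statements hold in the second model.

It follows that $\Phi'^{-1}\circ\Phi$ is a bijection that preserves adjacency in both directions and leaves the coordinates in $U_i$ unchanged. By Lemma 4 it is a renaming, and it fixes the names in $U_i$. After this renaming, $U_{i+1}=U'_{i+1}$ and $\Phi=\Phi'$. Inverting $\Phi$ gives $g_{U_{i+1}}=g'_{U_{i+1}}$, which completes the induction.

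By regularity, the parents of $v\in U_i$ are exactly the other variables on which $\rho_v$ depends. So they agree in the two networks. Since $U_i=A$ for large $i$, we have conditions 1 and 3.

The weight of an $A$-loop $c$ is a positive constant times the indicator of its base. Lemmas 2 and 3 show that this constant is the same in both networks. Thus the product of $q'/q$ around every closed walk in $X_A$ equals one. Define $f(z)$ as the product of $q'/q$ along any walk from a fixed state to $z$. It is well defined and gives condition 2.

For the last assertion, condition 2 and equation (1) give

$$\frac{p'_A(\alpha)}{p_A(\alpha)}=\frac{\mu'_A(\alpha(0))}{\mu_A(\alpha(0))}\,\frac{f(\alpha(T))}{f(\alpha(0))}\exp\Big(-\int_0^T(\lambda'_A-\lambda_A)(\alpha(t))\,dt\Big).\tag{3}$$

This ratio is bounded above, bounded away from zero, and blind to $A$.

The function $\bar w(\alpha)=\int p(\beta\mid\alpha)\,w(\alpha,\beta)\,d\beta$ is also blind to $A$. Indeed, $p(\beta\mid\alpha)$ has the form (1), with the rates read along $\alpha$. For almost every $\beta$, both factors of the integrand converge when $\alpha$ is altered on shrinking intervals. Dominated convergence applies as in Lemma 1. We may therefore take $w'$ to be a small constant times $\bar w\,p_A/p'_A$. $\square$

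Theorem 1 requires no bound on the number of hidden variables, no measured proxy for each of them, and no knowledge of what influences selection. The observation period $T$ may be arbitrarily short.

A skeptic might still propose a rival model that is not admissible. The relationships nearest to the data withstand much more general rivals.

**Theorem 2.** Let $(N,w)$ be admissible. Let $(N',w')$ give the same distribution to the measured histories, where $N'$ is any network, possibly irregular and possibly with zero rates, and $w'$ is blind to $O$. Then every arc of $N$ between measured variables is an arc of $N'$. Every set of measured variables with a hidden common parent in $N$ has one in $N'$.

**Proof** By Lemma 2 with $U=O$, the measured history and the processes $\rho_v(Z(t))$, $v\in O$, have the same joint law in both models.

Suppose that $x\to y$ in $N$. By Lemma 3 and regularity, with positive probability there is an instant at which $x$ jumps and $\rho_y$ changes. In $N'$, only $x$ jumps at such an instant, so $x$ is a parent of $y$.

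Suppose that $x_1,\dots,x_k$ have a hidden common parent in $N$. With positive probability there is an instant at which all the $\rho_{x_i}$ change and no measured variable jumps. In $N'$, exactly one variable jumps at that instant. It is hidden, and it is a parent of every $x_i$. $\square$

A rule that depends only on hidden histories is automatically blind to $O$. Hence a regular instance of structure 5 in Table 1 cannot be reproduced by structure 4, whatever function of the histories of $h_1$ and $h_2$ is used for selection. In this setting, a hidden common cause can be established without being observed.

## Recovering the Unselected Process

We next ask how much of the function $f$ in Theorem 1 can matter. Call $w$ *cumulative* if $w(\omega_n)\to w(\omega)$ whenever $\omega_n(0)=\omega(0)$ and the total time during which $\omega_n\ne\omega$ tends to zero. Such a rule is blind to all variables. Survival to time $T$ under a bounded hazard is an example. A rule that inspects the final state is not.

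**Theorem 3.** Suppose that two admissible models give the same distribution to the measured histories, with names matched as in Theorem 1.

(a) If no parent of $v\in A$ is also a child of $v$, then every rate ratio $q_v(a,b\mid z)/q_v(a,b\mid\tilde z)$ is the same in both models. If this holds for all $v\in A$, then $f(z)=\prod_vf_v(z_v)$ for some positive functions $f_v$.

(b) If both selection rules are cumulative, then all rates of variables in $A$ agree. If the rules are survival to time $T$ under hazards $\kappa$ and $\kappa'$ that are functions of the state of $A$, then $\kappa'-\kappa$ is constant.

**Proof** (a) The change in $\log f$ when $v$ moves from $a$ to $b$ is $\log(q'_v/q_v)$, which depends only on the parents of $v$. A mixed second difference of $\log f$ in $u$ and $v$ therefore vanishes unless $u$ is a parent of $v$. By symmetry, it also vanishes unless $v$ is a parent of $u$. Under the hypothesis, $q'_v(a,b\mid z)/q_v(a,b\mid z)$ is thus independent of $z$. Both claims follow.

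(b) By condition 3 and equation (3), almost everywhere

$$\bar w'(\alpha)f(\alpha(T))=H(\alpha)\bar w(\alpha),$$

where $H$ is a positive function of $\alpha(0)$ times $\exp\int_0^T(\lambda'_A-\lambda_A)(\alpha(t))\,dt$.

Fix $y\in X_A$. Append to $\alpha$ a walk from $\alpha(T)$ to $y$, with all its steps just before $T$. As in Lemma 1(a), we can let these steps approach $T$ along a sequence for which the identity holds for almost every $\alpha$. Since the rules are cumulative, dominated convergence shows that $\bar w$ and $\bar w'$ tend to their values at $\alpha$. So does $H$. Hence

$$\bar w'(\alpha)f(y)=H(\alpha)\bar w(\alpha)$$

for every $y$ and almost every $\alpha$. Choosing $\alpha$ with $\bar w(\alpha)>0$ shows that $f$ is constant.

In the hazard case, it follows that $\int_0^T(\kappa'-\kappa)(\alpha(t))\,dt$ is almost everywhere a function of $\alpha(0)$. Consider histories with one jump, from $z$ to $z'$, and vary its time. We find that $\kappa'-\kappa$ is equal at $z$ and $z'$. It is therefore constant. $\square$

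Thus, under survival to the end of a study, the survivors alone reveal the dynamics of the population, and also how much more dangerous one state is than another. The population's initial distribution is not identified under general cumulative selection, which can reweight it freely.

We now return to selection that never stops. Let $\kappa\geq 0$ be a hazard on $X_V$, and let $L$ be the generator of $N$. Condition on survival to time $T+\tau$, and let $\tau\to\infty$. By the Perron–Frobenius theorem [6], the limiting law on $[0,T]$ is given by

$$w(\omega)\propto\exp\Big(-\int_0^T\kappa(\omega(t))\,dt\Big)\,h(\omega(T)),$$

where $h$ is the positive eigenvector of $L-\operatorname{diag}\kappa$, unique up to scale. This rule is blind to all variables, so Theorems 1, 2 and 3(a) apply. We can also say exactly when the survivors could mistake their world for an unselected one.

**Theorem 4.** Let $N$ be regular, with $V=A$ and no two-cycles. The measured histories of the perpetual survivors have the distribution of some unselected regular network if and only if

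$$\kappa(z)=c+\sum_v\sum_{b\neq z_v}q_v(z_v,b\mid z)\Big(\frac{f_v(b)}{f_v(z_v)}-1\Big)\tag{4}$$

for a constant $c$ and positive functions $f_v$. If $|V|\ge2$, these hazards form a set of measure zero.

**Proof** Suppose that $N'$ is such a network, with $w'\equiv1$. By Theorems 1 and 3(a), its rates on $A$ come from a product $f=\prod_vf_v$, and $p'_A\propto pw$. Varying the time of the jump in one-jump histories shows that $\lambda'_A-\lambda-\kappa$ is constant. This is (4).

Conversely, (4) gives $(L-\operatorname{diag}\kappa)f=-cf$ for $f=\prod_vf_v$, so $h\propto f$. By (1), $pw$ is proportional to the density of the network with rates $q(z,z')f(z')/f(z)$ and initial distribution proportional to $\mu f$. That network has the same graph and round-trip weights as $N$, so it is regular.

Finally, (4) is a smooth family with $1+\sum_v(|X_v|-1)$ parameters. This is less than $\prod_v|X_v|$ when $|V|\ge2$. $\square$

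## Limits on Discovery from Histories

The preceding results rely on blind selection, continuous observation, values that can recur, and regularity. Each has a definite role.

**Theorem 5.** (a) If selection is unrestricted, every $g_O$ can be produced by a network with no arcs and no hidden variables.

(b) If histories are recorded only at finitely many fixed times, such a network can produce any distribution of records under blind selection.

(c) If binary variables can move only from 0 to 1, then $x\to y$ can be imitated by $y\to x$ under blind selection.

(d) Without regularity, a network with no arcs and a network with all arcs can imitate each other under blind selection.

**Proof** (a) For some $\Lambda$ and $C$, we have $g_O(\alpha)\le C\Lambda^{|\alpha|}$. The arcless network with all rates $\Lambda$ and a uniform initial state has density proportional to $\Lambda^{|\alpha|}$. Select with probability $g_O(\alpha)/(C\Lambda^{|\alpha|})$.

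(b) The arcless network gives every record positive probability. Any reweighting of the records is blind.

(c) Let $x$ have rate $a$, and let $y$ have rate $b_0$ or $b_1$ according to the value of $x$. Put $f(1,1)=b_0/b_1$ and $f=1$ elsewhere. Under the rates $q(z,z')f(z')/f(z)$, variable $y$ has the constant rate $b_0$. Variable $x$ has rate $a$ or $ab_0/b_1$ according to the value of $y$. Equation (3) holds on the common support and supplies the selection rule.

(d) Start with an arcless network, and use rates $q(z,z')f(z')/f(z)$ for a generic positive $f$. Every rate now depends on every variable. Equation (3) again supplies the selection rules. $\square$

## A Method for Discovery from Finite Samples

The limits in Lemma 1 concern rare events, and the selected entities may be a tiny, unrepresentative part of a large population. It might therefore seem that the required sample must grow rapidly with the size of the network. For the relationships in Theorem 2 (taken in pairs), it need not.

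Take $T=1$, and let $R_v(z)$ be the sum of the entries of $\rho_v(z)$.

**Theorem 6.** Suppose that the following hold, for known constants $r$, $d\geq1$, $\Lambda>1$, $\gamma>0$ and $K$.

1. Each variable has at most $r$ values, $d$ parents and $d$ children.
2. All rates lie in $[1/\Lambda,\Lambda]$.
3. For measured $v$, changing any one parent changes $R_v$ by at least $\gamma$.
4. The rule $w$ is positive. For any two histories with the same initial and final states,
$$|\log w(\omega)-\log w(\omega')|\le K\sum_{v\in V}\operatorname{Leb}\{t:\omega_v(t)\ne\omega'_v(t)\}.$$

Let $n=|O|\geq2$ and $0<\eta<1$. From $m=O(\log(n/\eta))$ independent selected histories, we can determine, with probability at least $1-\eta$, all arcs between measured variables and all measured pairs that have a hidden common parent. After one pass through the data, this takes $O(mn^2)$ operations. The implied constants depend only on $r,d,\Lambda,\gamma$ and $K$.

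Assumption 4 covers finite or perpetual survival under any hazard that changes by at most $K$ when one variable changes. Selection may depend on every variable, and its probability may be exponentially small in $|V|$, or smaller. We first show that even such selection has a bounded effect on the timing of any few variables.

**Lemma 5.** Under assumptions 1, 2 and 4, let $|U|\le k$. There is a constant $C$, depending only on $k,r,d,\Lambda$ and $K$, such that $g_U(\alpha)\le C\Lambda^{|\alpha|}$ for almost every $\alpha$. There is also a pair of initial and final states such that $g_U(\alpha)\ge C^{-1}\Lambda^{-|\alpha|}$ for almost every $\alpha$ with those end states.

**Proof** Let $\beta$ be the history of the other variables, and let $B$ be the number of jumps made in $\beta$ by children of $U$. For $\alpha$ and $\alpha'$ with the same end states, (1) and the assumptions give

$$g(\alpha,\beta)/g(\alpha',\beta)\le C_0\Lambda^{|\alpha|+|\alpha'|+2B}.$$

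The histories with given end states and at most one jump per variable have measure one, and $\int\Lambda^{|\alpha'|}d\alpha'$ is bounded. So the conditional density $\pi$ of $\alpha$, given $\beta$ and the end states, satisfies

$$C_1^{-1}\Lambda^{-|\alpha|-2B}\le\pi(\alpha)\le C_1\Lambda^{|\alpha|+2B}.\tag{5}$$

It remains to control $B$. Fix $\theta>1$, and let $M=\max_vE\,\theta^{|\omega_v|}$, which is finite. Choose an integer $j$ with $\Lambda^{4d/j}\le\theta$. Apply (5) with $U=\{v\}$. The conditional expectation of $\theta^{j|\omega_v|}$ is at most a constant times $\Lambda^{2B}$. Jensen's inequality then gives

$$E\,\theta^{|\omega_v|}\le C_2\,E\,\Lambda^{2B/j}\le C_2\,E\,\theta^{B/(2d)}\le C_2M^{1/2}.$$

The last step is Hölder's inequality, since $B$ is a sum of at most $d$ jump counts. Hence $M\le C_2^2$, regardless of the size of the network.

For general $U$, take $\theta=\Lambda^{2kd}$. Hölder's inequality gives $E\Lambda^{2B}\le C_3$. Averaging (5) proves the upper bound.

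Some pair of end states has probability at least $r^{-2k}$. By Markov's inequality, with probability at least $r^{-2k}/2$ this pair occurs and $\Lambda^{2B}\le2r^{2k}C_3$. Averaging (5) over that event proves the lower bound. $\square$

**Proof of Theorem 6** Fix measured variables $x\ne y$. Let $U$ consist of them, their parents and their children, so that $|U|\le4d+2$. The set $U$ is used only in the analysis. Let $I=(1/2,\,1/2+\delta]$, with $\delta\le1/8$. Lemma 5 has two consequences.

(i) For each fixed $j$, the probability that $U$ makes at least $j$ jumps in a time set of length $\ell$ is $O(\ell^j)$. This is because the upper bound in Lemma 5 is a constant times the density of independent chains with all rates $\Lambda$, whose jump times are Poisson.

(ii) For each $u\in U$, the probability that the only jump of $U$ in $I$ is a single jump of $u$ is at least a constant times $\delta$. To see this, use the end states from Lemma 5. Let $u$ jump once in $I$, and let each variable then reach its final value by at most one jump in $(3/4,1)$. These histories have measure at least $4^{-|U|}\delta$, and at most $|U|+1$ jumps.

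We now define the statistic. Place four consecutive windows $W_1^-,\dots,W_4^-$ of length $\varepsilon\le1/32$ immediately before $I$. Place four more, $W_1^+,\dots,W_4^+$, immediately after it. Let $W$ be their union.

Take a list $v_1,\dots,v_k$ from $\{x,y\}$, with $k\le4$. For $\sigma\in\{-1,+1\}^k$, let $F_\sigma$ be the event that the only jumps of the listed variables in $W$ are one round trip of $v_j$ inside $W_j^{\sigma_j}$, for each $j$. Let $J$ be an event determined by which measured variables of $U$ jump in $I$. Put

$$S=\mathbf 1_J\sum_\sigma\Big(\prod_j\sigma_j\Big)\mathbf 1_{F_\sigma}.$$

The events $F_\sigma$ are disjoint, so $|S|\le1$. Write $\Delta_v=R_v(Z(1/2+\delta))-R_v(Z(1/2))$. We claim that

$$E\,S=(\varepsilon^2/2)^k\big(\Theta+O(\varepsilon)\big),\qquad\Theta=E\Big[\mathbf 1_J\prod_j\Delta_{v_j}\Big].\tag{6}$$

By (i), the histories in $F_\sigma$ with an additional jump of $U$ in $W$ have probability $O(\varepsilon^{2k+1})$. Each remaining history arises in exactly one way by inserting the round trips into a history with no jump of $U$ in $W$.

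No parent or child of $v_j$ jumps during its round trip. By (1) and assumption 4, the insertion therefore multiplies $g$ by the round-trip weights and by $1+O(\varepsilon)$. Now sum over the intermediate value and integrate over the two jump times. The $j$th round trip contributes $\varepsilon^2/2$ times $R_{v_j}$, evaluated at the corresponding end of $I$. By (i), removing the condition that $U$ has no jump in $W$ changes the resulting expectation by $O(\varepsilon)$. Summing over $\sigma$ proves (6).

To test for the arc $x\to y$, use the list $(y,y)$. Let $J$ say that $x$ jumps in $I$ and $y$ does not. If the arc is absent, then $\mathbf 1_J\Delta_y^2\ne0$ requires two jumps in $I$, so $\Theta=O(\delta^2)$. If it is present, (ii) and assumption 3 give $\Theta\ge c\delta$ for a constant $c>0$.

Once these arcs are known, test for a hidden common parent with the list $(x,x,y,y)$. Let $J$ say that none of $x$, $y$ and their measured parents jumps in $I$. If there is no hidden common parent, then $\mathbf 1_J\Delta_x^2\Delta_y^2\ne0$ requires jumps of two different hidden variables, so $\Theta=O(\delta^2)$. If there is one, (ii) and assumption 3 give $\Theta\ge c\delta$, after reducing $c$ if necessary.

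Choose $\delta$ so that the $O(\delta^2)$ bounds are at most $c\delta/4$. Then choose $\varepsilon$ so that the $O(\varepsilon)$ term in (6) is at most $c\delta/8$ in absolute value. Declare a relationship present when the sample mean of $S$ exceeds $(5c\delta/8)(\varepsilon^2/2)^k$.

In every test, $E\,S$ lies on the correct side of this threshold by a constant margin. Apply Hoeffding's inequality and a union bound to the at most $2n^2$ statistics, defining those of the second stage with the true measured parents. This gives the stated sample size. On the resulting event, the first stage is correct, so the second stage uses these same statistics.

One pass through the data summarizes each variable's behavior in the nine intervals. Each statistic then takes constant time per history. $\square$

The constants in this proof are large, and we have not tried to optimize them. They do not depend on the number of hidden variables or on the fraction of the population that is selected. The method does not recover the deeper hidden structure that Theorem 1 identifies, and we leave the sample size needed for that task under selection open.
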